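\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\wh{\widehat}
\def\eps{\epsilon}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\re{{\rm e}}
\def\Tr{\mathop{\rm Tr}}
\def\Re{\mathop{\rm Re}}
\def\Ent{\mathop{\rm Ent}}
\def\diag{\mathop{\rm diag}}
\def\bE{{\bf E}}
\def\bD{{\bf D}}
\def\bJ{{\bf J}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cJ{{\mathcal J}}
\def\cL{{\mathcal L}}
\def\mR{{\mathbb R}}

\begin{document}

\title{\bf Nonperturbative Error Bounds for Gaussian Stochastic Linearization of Isotropic Open Quantum Oscillator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
{\small This paper bounds the error of Hamiltonian-based Gaussian linearization with no smallness assumption on the nonlinearity or on Planck's constant. We consider $N$ identical quantum oscillators, damped by identical independent baths and interacting through an isotropic confining potential, in states with finite moments. For the $N$-component Duffing oscillator with nonnegative harmonic stiffness, the actual steady-state mean square displacement is always between $1$ and $1+2/N$ times the linearized one. The bound extends to a class of double-well potentials, over which its constant is optimal for every $N$. For nondegenerate quantum noise, the zero-mean linearization also approximates the entire evolving state. If the two coincide initially, then, for any fixed coupling strength in the mean-field scaling, their quantum relative entropy is bounded uniformly in both time and $N$. Both results extend to isotropic quartic networks, with $2/N$ replaced by an explicit geometric parameter, and the second extends to hardening central polynomial potentials of any degree. An example shows that the time-uniform theorem fails for non-identical oscillators.}

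\section{Introduction}

Stochastic linearization replaces a nonlinear system by a linear one whose coefficients are averages over a Gaussian distribution, which is in turn generated by the linear system \cite{Cr,RS}. Its attraction is that it requires no small parameter. For the classical Duffing oscillator under a white noise force, the stationary distribution is an explicit Gibbs measure. Direct integration then shows that the method underestimates the mean square displacement, but only moderately, however strong the hardening nonlinearity.

Vladimirov and Petersen \cite{VP} developed the method for open quantum systems governed by quantum stochastic differential equations (QSDEs). They replace the Hamiltonian by its best mean square quadratic approximation in a Gaussian state, obtain physically realizable self-consistent linear dynamics, and solve the steady-state equations for the quantum Duffing oscillator. The error analysis is left open there. It cannot follow the classical route, because quantum noise enters both the position and the momentum equations, and no general formula for the invariant state is available.

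Related Gaussian closures are used in \cite{QR,VW}, and perturbative corrections to such a closure are constructed in \cite{MT}. The closest rigorous estimates known to us deteriorate with time. The semiclassical approximation by Gaussian mixtures in \cite{HRR} has an error bound which grows linearly, and the mean-field bounds for open systems in \cite{CL} grow exponentially. Neither controls the invariant state.

The present paper gives an error analysis at arbitrary coupling strength for the Duffing oscillator of \cite{VP} and for isotropic networks of identical oscillators, in states with finite moments. For quartic potentials, the error is governed by a number $\eps$ which depends on the shape of the nonlinearity but not on its size. It equals $2/N$ for the $N$-component Duffing oscillator, and $2/z$ for a natural interaction on a $z$-regular graph of any size. Theorem~\ref{th:steady} shows that the linearization never overestimates the steady-state second moments, averaged over the oscillators. If the harmonic stiffness is nonnegative, the relative error in the mean square displacement is at most $\eps$, for every damping rate and temperature. Theorem~\ref{th:time} assumes nondegenerate noise and shows that the relative entropy per oscillator between the actual and Gaussian states, if initially zero, remains $O(\eps)$ for all times. Its constant depends on the coupling and the bath, but not on time or the size of the network.

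The proofs rest on a cancellation. The relative entropy is driven by the power delivered by the discarded nonlinear force, which has no definite sign and is not small. The same power drives the mean value of the discarded part of the Hamiltonian, and it disappears from a suitable combination of the two quantities. Adding an energy error to a relative entropy is the idea of the classical modulated free energy \cite{BJW}. Free energies also give time-uniform mean-field estimates for classical Langevin dynamics with convex interaction energies \cite{CLRW}, where the invariant measure is a known Gibbs measure. Here, the weight in the combination is supplied by the linearization itself. We also use the monotonicity of quantum relative entropy, as in \cite{Sp}, and its contraction under the quantum Ornstein--Uhlenbeck semigroup \cite{DH}.

Section~\ref{sec:model} describes the networks, and Section~\ref{sec:lin} computes their linearization. Section~\ref{sec:ent} establishes the entropy balance. Sections~\ref{sec:steady} and \ref{sec:time} prove the two theorems. Section~\ref{sec:Duff} applies them to the Duffing oscillator and discusses their sharpness, and Section~\ref{sec:conc} concludes. The appendices contain the remaining proofs.

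\section{Isotropic networks of open anharmonic oscillators}\label{sec:model}

Let $x_j:=(q_j,p_j)^{\rT}$, $j=1,\ldots,N$, be the position-momentum pairs on $L^2(\mR^N)$, so that $[x_j,x_l^{\rT}]=i\delta_{jl}\bJ$ with $\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Each oscillator is coupled to its own bath as in \cite[Section 6]{VP}:
\begin{equation}\label{QSDE}
 \rd x_j=\big(i[H,x_j]-\phi x_j/2\big)\rd t+B\rd W_j,
 \qquad H:=|p|^2/2+V(q).
\end{equation}
Here, $\phi>0$, the matrix $B$ is real, and the $W_j$ are independent quantum Wiener processes with Ito matrix $\Omega\succcurlyeq0$. The noise enters only through the Hermitian matrix
\begin{equation}\label{M}
 M:=B\Omega B^{\rT}=C+i\phi\bJ/2\succcurlyeq0,\qquad C:=(c_{jl})_{1\leqslant j,l\leqslant2}:=\Re M .
\end{equation}
Since $\det C\geqslant\phi^2/4$, we have $C\succ0$. The noise is called \emph{nondegenerate} if $M\succ0$. This holds in the setting of \cite[Section 6]{VP} and for thermal baths at positive temperature.

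We work with the master equation corresponding to (\ref{QSDE}),
\begin{equation}\label{master}
 \dot\rho_t=\cL\rho_t:=-i[H,\rho_t]+\cD_M\rho_t .
\end{equation}
If $M=\bJ\sum_lg_lg_l^*\bJ^{\rT}$, then $\cD_M$ is the Lindblad dissipator with coupling operators $g_l^*x_j$. Its adjoint acts on Weyl symbols as
\begin{equation}\label{OU}
 \frac12\sum_{j=1}^N\big(\partial_{x_j}^{\rT}C\partial_{x_j}-\phi\,x_j^{\rT}\partial_{x_j}\big).
\end{equation}
Thus $\cD_M$ is linear in $M$. It generates a semigroup of Gaussian channels for every Hermitian $M\succcurlyeq0$, whatever the sign of $\phi$.

We consider two classes of potentials, each with a parameter $\eps$. In what follows, $\Delta$ is the Laplacian in $q$.

\medskip\noindent
{\bf (Q)} \emph{Isotropic quartic potentials.} Here $V=k_0|q|^2/2+V_4(q)$, where $k_0\in\mR$ and $V_4$ is a homogeneous quartic polynomial, positive away from the origin, such that $\Delta V_4=\kappa|q|^2$ for a constant $\kappa$. We put
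\begin{equation}\label{eps}
 \eps:=\frac{\kappa}{4N\min_{|q|=1}V_4(q)}-1 .
\end{equation}

\noindent
{\bf (C)} \emph{Hardening central potentials.} Here $V=NU(|q|^2/N)$, where $U(r)=\sum_{j=1}^du_jr^j$ with $d\geqslant2$, $u_1\in\mR$, $u_2,\ldots,u_d\geqslant0$ and $u_d>0$. We put $\eps:=2/N$.

\medskip
The mean of $V_4$ over the unit sphere is $\kappa/(4(N+2))$, so that $\kappa>0$ and $\eps\geqslant2/N$ in class (Q). The number (\ref{eps}) is unchanged when $V_4$ is multiplied by a positive constant.

The condition on $\Delta V_4$ holds whenever $V_4$ is invariant under an irreducible group of orthogonal matrices. It also holds for $V_4=\sum_{j,l}\gamma_{jl}q_j^2q_l^2$, where $(\gamma_{jl})\succcurlyeq0$ has equal row sums $\gamma>0$ and equal diagonal entries $\gamma_0$. In this case, $\kappa=4(\gamma+2\gamma_0)$ and the minimum in (\ref{eps}) is $\gamma/N$, so that $\eps=2\gamma_0/\gamma$. For example, on any $z$-regular graph and for any $f>0$,
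\begin{equation}\label{graph}
 V_4=f\sum_{j=1}^N\Big(\frac1z\sum_{l\sim j}q_l^2\Big)^2
 \qquad\text{has}\qquad \eps=\frac2z .
\end{equation}

A density operator is called \emph{regular} if its moments of all orders in $q$, $p$ are finite or, equivalently, if its integral kernel is a Schwartz function \cite{KKW}. The following lemma, proved in Appendix~\ref{app:reg}, justifies all the moment calculations below.

\begin{lemma}\label{lem:reg}
Let $V$ be of class {\rm(Q)} or {\rm(C)}. For every regular $\rho_0$, equation (\ref{master}) has a unique solution $\rho_t$, $t\geqslant0$, which consists of regular states and is smooth in $t$ in the Schwartz topology. At least one regular invariant state exists.
\end{lemma}

The symbol $\bE$ always denotes expectation in the actual state $\rho_t$. The actual second moments, averaged over the oscillators, form the matrix
\begin{equation}\label{Sigma}
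 \Sigma_t:=(\sigma_{jl})_{1\leqslant j,l\leqslant2}:=\frac1N\sum_{j=1}^N\Re\bE(x_jx_j^{\rT}).
\end{equation}

\section{Self-consistent linearization and its residual}\label{sec:lin}

Let $\langle\cdot\rangle_\sigma$ denote the average over the classical Gaussian distribution on $\mR^N$ with zero mean and covariance matrix $\sigma I_N$. In both classes, $\langle\nabla^2V\rangle_\sigma=k(\sigma)I_N$, where, respectively,
\begin{equation}\label{k}
 k(\sigma)=k_0+\kappa\sigma,
 \qquad
 k(\sigma)=2\sum_{j=1}^dju_j\sigma^{j-1}\prod_{l=0}^{j-1}\Big(1+\frac{2l}N\Big).
\end{equation}
The function $k$ increases to infinity on $\sigma>0$. Define the \emph{residual}
\begin{equation}\label{R}
 R_\sigma(q):=V(q)-\langle V\rangle_\sigma-k(\sigma)(|q|^2-N\sigma)/2 .
\end{equation}
The averages of $R_\sigma$, $\nabla R_\sigma$ and $\nabla^2R_\sigma$ vanish. By Gaussian integration by parts, $R_\sigma$ is therefore orthogonal to the polynomials in $q$ of degree at most two.

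Let $\wh\rho$ be the product of $N$ copies of the zero-mean Gaussian state with quantum covariance matrix $\wh S=\wh\Sigma+i\bJ/2$, and write $\wh\sigma:=\wh\sigma_{11}$. Then
$$
 \wh H:=H-R_{\wh\sigma}(q)
$$
is a mean square optimal quadratic approximation of $H$ in the state $\wh\rho$, in the sense of \cite{VP}. Indeed, if $g$ is a real Weyl symbol of degree at most two, the symmetrized product of the operators $R_{\wh\sigma}$ and $g$ has the symbol $R_{\wh\sigma}g-\Tr(\nabla^2_qR_{\wh\sigma}\nabla^2_pg)/8$. Both terms have zero mean over the Gaussian Wigner function, since the conditional mean of $g$ given $q$ has degree at most two and $\nabla_p^2g$ is constant.

The procedure of \cite[Section 5]{VP}, started from such a product state, thus preserves its form and reduces to
\begin{equation}\label{ODE}
 \frac{\rd}{\rd t}\wh\Sigma_t=A_t\wh\Sigma_t+\wh\Sigma_tA_t^{\rT}+C,
 \qquad
 A_t:=\begin{bmatrix}-\phi/2&1\\-k(\wh\sigma_t)&-\phi/2\end{bmatrix}.
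\end{equation}
The matrix $\wh S_t$ obeys the same equation with $M$ in place of $C$. An equilibrium is \emph{admissible} if its matrix $A$ is Hurwitz. Put
\begin{equation}\label{sb}
 \sigma_*:=\frac{c_{11}}{2\phi}>0,
 \qquad
 b:=\frac{c_{22}+\phi c_{12}+\phi^2c_{11}/4}{2\phi}>0 .
\end{equation}

From now on, the \emph{data} are $M$, $\wh\Sigma_0$, and either the pair $(k_0,\kappa)$ in class (Q) or the polynomial $U$ in class (C). The letter $c$ denotes positive constants which depend only on the data and may change from line to line. They do not otherwise depend on $N$ or on the shape of $V_4$.

\begin{lemma}\label{lem:ODE}
Equation (\ref{ODE}) has exactly one admissible equilibrium $\wh\Sigma_\infty$. Its entry $\wh\sigma_\infty$ is the unique root of
\begin{equation}\label{root}
 \big(k(\sigma)+\phi^2/4\big)(\sigma-\sigma_*)=b
\end{equation}
for which both factors are positive. For every $\wh\Sigma_0\succ0$, the solution stays in a compact set of positive definite matrices determined by the data, and
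$$
 \|\wh\Sigma_t-\wh\Sigma_\infty\|\leqslant c\re^{-t/c},
 \qquad
 \|\re^{t\cJ_\infty}\|\leqslant c\re^{-t/c},
$$
where $\cJ_\infty$ is the Jacobian of the right-hand side of (\ref{ODE}) at $\wh\Sigma_\infty$.
\end{lemma}

The proof is given in Appendix~\ref{app:ODE}. For a single Duffing oscillator, the first assertion is contained in \cite{VP}.

We will need three polynomials associated with the residual:
\begin{equation}\label{PQ}
 Z_\sigma:=k'(\sigma)(|q|^2-N\sigma),\qquad
 P_\sigma:=q^{\rT}\nabla R_\sigma-\sigma Z_\sigma,\qquad
 Q_\sigma:=\Delta R_\sigma-Z_\sigma .
\end{equation}
Since $\partial_\sigma\langle V\rangle_\sigma=Nk(\sigma)/2$, we have $\partial_\sigma R_\sigma=-Z_\sigma/2$. In class (Q),
\begin{equation}\label{quart}
 R_\sigma=V_4-\frac{\kappa\sigma}2|q|^2+\frac{N\kappa\sigma^2}4\geqslant-\frac{\kappa\sigma^2}4N\eps,
 \qquad P_\sigma=4R_\sigma,\qquad Q_\sigma=0 .
\end{equation}
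The inequality follows from $V_4\geqslant\kappa|q|^4/(4N(1+\eps))$ by minimizing over $|q|^2$.

\begin{lemma}\label{lem:res}
Let $\sigma$ range over a compact interval in $(0,\infty)$. There are constants $\alpha_1,\alpha_2>0$, depending only on this interval and on $\kappa$ or $U$, such that $\overline R_\sigma:=R_\sigma+\alpha_1N\eps$ satisfies, everywhere in $\mR^N$,
\begin{equation}\label{res}
 |R_\sigma|+|P_\sigma|+|Q_\sigma|\leqslant\alpha_2\overline R_\sigma,
 \qquad
 P_\sigma-\sigma Q_\sigma\geqslant\overline R_\sigma-\alpha_2N\eps .
\end{equation}
\end{lemma}

\begin{proof}
In class (Q), take $\alpha_1:=\kappa\max\sigma^2/2$. Then (\ref{quart}) gives $|R_\sigma|\leqslant\overline R_\sigma$ and $4R_\sigma\geqslant\overline R_\sigma-5\alpha_1N\eps/2$, as required.

In class (C), put $r:=|q|^2/N$ and $\psi(r):=U(r)-U(\sigma)-U'(\sigma)(r-\sigma)$. On functions of $r$, we have $q^{\rT}\nabla=2r\partial_r$ and $\Delta=2\partial_r+(4r/N)\partial_r^2$. The coefficients of $\langle V\rangle_\sigma/N-U(\sigma)$, as a polynomial in $\sigma$, are $O(1/N)$. Hence, up to remainders which are $O((1+r)^{d-1})$ uniformly in $N$ and $\sigma$,
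\begin{align*}
 R_\sigma&\simeq N\psi(r),&
 P_\sigma&\simeq2N\big(r\psi'(r)-\sigma U''(\sigma)(r-\sigma)\big),\\
 P_\sigma-\sigma Q_\sigma&\simeq2N(r-\sigma)\psi'(r),&
 Q_\sigma&\simeq2N\big(\psi'(r)-U''(\sigma)(r-\sigma)\big).
\end{align*}
The ratio
$$
 \frac{\psi(r)}{(r-\sigma)^2}=\sum_{j=2}^du_j\sum_{l=0}^{j-2}(l+1)\sigma^lr^{j-2-l}
$$
is at least a positive multiple of $(1+r)^{d-2}$. The brackets in the expressions for $P_\sigma$ and $Q_\sigma$ have degree at most $d$ and vanish to second order at $r=\sigma$, so they are $O(\psi)$. Each remainder is bounded in modulus by $\psi/4$ plus a constant. Finally, $(r-\sigma)\psi'\geqslant\psi$ by convexity. These bounds imply (\ref{res}).
\end{proof}

\section{Relative entropy balance}\label{sec:ent}

Let $\rho_t$ be a regular solution of (\ref{master}), and let $\wh\rho_t$ be the Gaussian state governed by (\ref{ODE}). The polynomials $R$, $P$, $Q$, $Z$ are now evaluated at $\sigma=\wh\sigma_t$, and the time argument is often omitted. Define
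\begin{equation}\label{y}
 \varpi:=p-\frac{\wh\sigma_{12}}{\wh\sigma}q,
 \qquad
 y:=\Re\bE(\varpi^{\rT}\nabla R).
\end{equation}
Up to its sign, $y$ is the power of the residual force, measured relative to the conditional mean momentum of the Gaussian state. By (\ref{master}) and (\ref{OU}),
$$
 \frac{\rd}{\rd t}\bE R=\Re\bE(p^{\rT}\nabla R)-\frac\phi2\bE(q^{\rT}\nabla R)+\frac{c_{11}}2\bE\Delta R-\frac{\dot{\wh\sigma}}2\bE Z .
$$
We substitute (\ref{PQ}), (\ref{y}) and the relation $\dot{\wh\sigma}=2\wh\sigma_{12}-\phi\wh\sigma+c_{11}$ from (\ref{ODE}). The terms containing $Z$ cancel, leaving
\begin{equation}\label{Rdot}
 \frac{\rd}{\rd t}\bE R=y+\frac{\dot{\wh\sigma}}{2\wh\sigma}\bE P-\frac{c_{11}}{2\wh\sigma}\bE(P-\wh\sigma Q).
\end{equation}

Suppose $\wh S\succ0$, and put
$$
 \nu:=\sqrt{\det\wh\Sigma}>\frac12,\qquad
 \beta:=\ln\frac{2\nu+1}{2\nu-1},\qquad
 \theta:=\frac{\beta\wh\sigma}\nu .
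$$
Up to an additive constant, the operator $K:=-\ln\wh\rho$ equals
$$
 \frac{\beta\nu}2\sum_{j=1}^Nx_j^{\rT}\wh\Sigma^{-1}x_j=\frac{\beta\nu}{2\wh\sigma}|q|^2+\frac\theta2|\varpi|^2 .
$$
Since $i[R,\varpi]=-\nabla R$, it follows that
\begin{equation}\label{RK}
 \bE\,i[R,K]=-\theta y .
\end{equation}
With $\Ent\rho:=-\Tr(\rho\ln\rho)$, the relative entropy is $\bD(\rho\|\wh\rho)=\Tr(\rho K)-\Ent\rho$.

Besides the monotonicity of $\bD$ under quantum channels, we use two published facts about states of $N$ oscillators with finite second moments.
\begin{itemize}
\item[(E1)] If independent states $\rho$, $\rho'$ are mixed on beam splitters of transmissivity $\eta$, the output entropy is at least $\eta\Ent\rho+(1-\eta)\Ent\rho'$ \cite{KS,DT}.
\item[(E2)] For fixed $N$ and uniformly bounded second moments, the entropies of states at trace distance $\delta$ differ by $O(\delta\ln(1/\delta))$ as $\delta\to0$ \cite[Lemma 15]{Wi}.
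\end{itemize}

\begin{lemma}\label{lem:ent}
Suppose $\wh S_t\succ0$ and $M\succcurlyeq\lambda\wh S_t$ for all $t$, where $\lambda\geqslant0$. Then $\bD_t:=\bD(\rho_t\|\wh\rho_t)$ is continuous, and its upper right Dini derivative satisfies
\begin{equation}\label{Ddot}
 \partial_t^+\bD_t\leqslant-\lambda\bD_t-\theta y .
\end{equation}
\end{lemma}

\begin{proof}
Continuity follows from (E2). Fix $t$, and freeze $\wh S$, $\wh H$, $R$ at their values at that time.

The channel $\exp(s\cD_{\wh S})$ mixes its input with $\wh\rho_t$ on beam splitters of transmissivity $\eta=\re^{-s}$, and it preserves $\wh\rho_t$. Since $\wh\rho_t$ has zero mean, the expectation of $K_t$ in the output corresponding to $\rho_t$ is $\eta\Tr(\rho_tK_t)+(1-\eta)\Ent\wh\rho_t$. Together with (E1), this gives the contraction property of \cite{DH}:
$$
 \bD\big(\exp(s\cD_{\wh S})\rho_t\,\|\,\wh\rho_t\big)\leqslant\re^{-s}\bD_t .
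$$
By monotonicity, the Gaussian channel
$$
 \cG_h\rho:=\re^{-ih\wh H}\big(\exp(h\cD_{M-\lambda\wh S})\exp(h\lambda\cD_{\wh S})\rho\big)\re^{ih\wh H},\qquad h\geqslant0,
$$
therefore satisfies
\begin{equation}\label{contr}
 \bD(\cG_h\rho_t\|\cG_h\wh\rho_t)\leqslant\re^{-\lambda h}\bD_t .
\end{equation}

The channel $\cG_h$ acts on characteristic functions by a linear change of variables and a Gaussian multiplier. Conjugation by $\re^{-ihR}$ multiplies integral kernels by a polynomial phase. Both operations are smooth in $h\geqslant0$ on Schwartz kernels, and comparison of the first derivatives at $h=0$ shows that
\begin{equation}\label{split}
 \rho_{t+h}=\re^{-ihR}(\cG_h\rho_t)\re^{ihR}+O(h^2)
\end{equation}
in the Schwartz topology, and hence in trace norm. By (E2) and unitary invariance of the entropy, $\Ent\rho_{t+h}=\Ent(\cG_h\rho_t)+o(h)$.

The covariance matrices of the Gaussian states $\cG_h\wh\rho_t$ and $\wh\rho_{t+h}$ differ by $O(h^2)$, and so do the coefficients of their logarithms. Therefore, (\ref{split}) also gives
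$$
 \Tr(\rho_{t+h}K_{t+h})=-\Tr\big((\cG_h\rho_t)\ln(\cG_h\wh\rho_t)\big)+h\,\bE\,i[R,K_t]+O(h^2).
$$
In view of (\ref{RK}), we obtain $\bD_{t+h}=\bD(\cG_h\rho_t\|\cG_h\wh\rho_t)-h\theta y+o(h)$. Now (\ref{contr}) implies (\ref{Ddot}).
\end{proof}

The power $y$ enters (\ref{Rdot}) and (\ref{Ddot}) with opposite signs. Both theorems are obtained by eliminating it.

\section{Steady-state error for quartic potentials}\label{sec:steady}

In this section, the quantities with hats, along with $\nu$ and $\beta$, refer to the admissible equilibrium of Lemma~\ref{lem:ODE}. Put
\begin{equation}\label{zeta}
 \zeta:=b+(k_0+\phi^2/4)\sigma_* .
\end{equation}
Note that $\zeta>0$ if $k_0\geqslant0$. For every $k_0$, equation (\ref{root}) implies that
\begin{equation}\label{slope}
 (\kappa\wh\sigma^2+\zeta)/\wh\sigma=k(\wh\sigma)+\phi^2/4+\kappa(\wh\sigma-\sigma_*)>0 .
\end{equation}

\begin{theorem}\label{th:steady}
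Suppose $V$ is of class {\rm(Q)}, $\phi>0$ and $M\succcurlyeq0$. Then the second moments (\ref{Sigma}) of every regular invariant state $\rho$ satisfy
\begin{equation}\label{Loewner}
 \Sigma-\wh\Sigma=(\sigma_{11}-\wh\sigma)
 \begin{bmatrix}1&\phi/2\\ \phi/2&\phi^2/4+\kappa\sigma_*\end{bmatrix}\succcurlyeq0
\end{equation}
and
\begin{equation}\label{ratio}
 1\leqslant\frac{\sigma_{11}}{\wh\sigma}\leqslant1+\eps\,\frac{\kappa\wh\sigma^2}{\kappa\wh\sigma^2+\zeta}.
\end{equation}
In particular, $\wh\sigma\leqslant\sigma_{11}\leqslant(1+\eps)\wh\sigma$ whenever $\zeta\geqslant0$.

If $M\succ0$, then the first inequality in (\ref{ratio}) is strict, and
\begin{equation}\label{Dsteady}
 \bD(\rho\|\wh\rho)\leqslant\frac{\beta c_{11}\kappa\wh\sigma^2}{2\lambda\nu}\,N\eps,
\end{equation}
where $\lambda>0$ is the smallest eigenvalue of $\wh S^{-1}M$.
\end{theorem}

\begin{proof}
We first show that $\bE R\leqslant0$. In the steady state, (\ref{Rdot}) and (\ref{quart}) give
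\begin{equation}\label{yR}
 y=2c_{11}\bE R/\wh\sigma .
\end{equation}
If $\wh S\succ0$, then Lemma~\ref{lem:ent} with $\lambda=0$ yields $y\leqslant0$.

If $\wh S$ is singular, the equation $A\wh S+\wh SA^{\rT}+M=0$ shows that its null vector is also a null vector of $M$. The two matrices are then proportional, and their imaginary parts give $M=\phi\wh S$. In this case, $\nu=1/2$ and the operator $T:=\frac12\sum_jx_j^{\rT}\wh\Sigma^{-1}x_j$ is bounded below by $N$. Stationarity of $\bE T$ reads $0=-\phi(\bE T-N)-\wh\sigma y/\nu^2$, so that again $y\leqslant0$. Combining (\ref{yR}) with (\ref{quart}), we have in both cases
\begin{equation}\label{ER}
 0\leqslant-4\bE R/N\leqslant\kappa\wh\sigma^2\eps .
\end{equation}

We next express the error in terms of $\bE R$. Let $v:=\bE(q^{\rT}\nabla V)/N$. Stationarity of the means of $|q|^2$, $q^{\rT}p+p^{\rT}q$ and $H$ gives
\begin{align}
 2\sigma_{12}-\phi\sigma_{11}+c_{11}&=0,\label{m1}\\
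 \sigma_{22}-v-\phi\sigma_{12}+c_{12}&=0,\label{m2}\\
 -\phi(\sigma_{22}+v)+c_{22}+c_{11}k(\sigma_{11})&=0.\label{m3}
\end{align}
The last equation uses $\bE\Delta V=Nk(\sigma_{11})$, which holds in class (Q). The entries of $\wh\Sigma$ satisfy the same equations with $\wh v:=k(\wh\sigma)\wh\sigma$ in place of $v$. With $\delta:=\sigma_{11}-\wh\sigma$, subtraction yields the identity in (\ref{Loewner}) and
$$
 v-\wh v=(\kappa\sigma_*-\phi^2/4)\delta .
$$
On the other hand, $q^{\rT}\nabla V=k(\wh\sigma)|q|^2+4R+\wh\sigma Z$, so that
$$
 v-\wh v=(k(\wh\sigma)+\kappa\wh\sigma)\delta+4\bE R/N .
$$
Equating the two expressions and using (\ref{slope}), we arrive at the exact error formula
\begin{equation}\label{exact}
 (\kappa\wh\sigma^2+\zeta)\,\delta/\wh\sigma=-4\bE R/N .
\end{equation}
Now (\ref{ER}) proves (\ref{ratio}), and hence the inequality in (\ref{Loewner}).

Finally, let $M\succ0$, so that $\wh S\succ0$. Lemma~\ref{lem:ent} and (\ref{yR}) give
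$$
 \lambda\bD(\rho\|\wh\rho)\leqslant-2\beta c_{11}\bE R/\nu,
$$
and (\ref{Dsteady}) follows from (\ref{ER}). If $\delta=0$, then $\bE R=0$ by (\ref{exact}), whence $\rho=\wh\rho$ and $[R,\wh\rho]=0$. This is impossible, because $R$ is not constant and the integral kernel of $\wh\rho$ vanishes nowhere.
\end{proof}

\section{Error bounds uniform in time}\label{sec:time}

We now return to the time-dependent linearization and to both classes of potentials. Its total error is measured by
\begin{equation}\label{cE}
 \cE_t:=\bD(\rho_t\|\wh\rho_t)+|\bE R|+N\|\Sigma_t-\wh\Sigma_t\| ,
\end{equation}
which vanishes when $\rho_t=\wh\rho_t$.

\begin{theorem}\label{th:time}
Suppose $V$ is of class {\rm(Q)} or {\rm(C)}, $\phi>0$, $M\succ0$ and $\wh S_0\succ0$. There is a constant $c$, depending only on $M$, $\wh\Sigma_0$ and either $(k_0,\kappa)$ or $U$, such that, for every $N\geqslant1$ and every regular initial state $\rho_0$,
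\begin{equation}\label{main}
 \cE_t\leqslant c\big(N\eps+\re^{-t/c}\cE_0\big),\qquad t\geqslant0 .
\end{equation}
In particular, if $\rho_0=\wh\rho_0$, then
\begin{equation}\label{main0}
 \sup_{t\geqslant0}\bD(\rho_t\|\wh\rho_t)\leqslant cN\eps,
 \qquad
 \sup_{t\geqslant0}\|\Sigma_t-\wh\Sigma_t\|\leqslant c\eps .
\end{equation}
The same two bounds hold between any regular invariant state and the equilibrium $\wh\rho_\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ODE}, the matrices $\wh S_t$ and $A_t$ are bounded. In the variation of constants formula for $\wh S_t$, the term containing $\wh S_0$ is uniformly positive definite for $t\leqslant1$, and the contribution of $M$ over $[t-1,t]$ is so for $t\geqslant1$. Hence, $I_2/c\preccurlyeq\wh S_t\preccurlyeq cI_2$. Consequently, $\theta$ and $\wh\sigma$ lie in $[1/c,c]$, and Lemma~\ref{lem:ent} applies with some $\lambda\geqslant1/c$. By Lemma~\ref{lem:ODE} again, $|\dot\theta|+|\dot{\wh\sigma}|\leqslant c\re^{-t/c}$.

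With $\overline R\geqslant0$ from Lemma~\ref{lem:res}, consider the free energy
$$
 F_t:=\bD_t+\theta\,\bE\overline R .
$$
By (\ref{Rdot}) and (\ref{Ddot}), the power $y$ cancels from its derivative:
$$
 \partial_t^+F_t\leqslant-\lambda\bD_t-\frac{\theta c_{11}}{2\wh\sigma}\bE(P-\wh\sigma Q)+\frac{\theta\dot{\wh\sigma}}{2\wh\sigma}\bE P+\dot\theta\,\bE\overline R .
$$
The inequalities (\ref{res}) then imply that $\partial_t^+F_t\leqslant-(\mu-g_t)F_t+cN\eps$, where
$$
 \mu:=\min\Big(\lambda,\ \inf_t\frac{c_{11}}{2\wh\sigma_t}\Big)\geqslant\frac1c,
 \qquad
 g_t:=\frac{\alpha_2|\dot{\wh\sigma}|}{2\wh\sigma}+\frac{|\dot\theta|}\theta,
 \qquad\int_0^\infty g_t\,\rd t\leqslant c .
$$
Since $F_0\leqslant c(\cE_0+N\eps)$, Gronwall's lemma and (\ref{res}) give
\begin{equation}\label{Fbound}
 \bD_t+\bE(|R|+|P|+|Q|)\leqslant cF_t\leqslant c\big(N\eps+\re^{-t/c}\cE_0\big).
\end{equation}

It remains to estimate $\Xi:=(\xi_{jl}):=\Sigma-\wh\Sigma$. Since $H=\wh H+R$,
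$$
 \dot\Xi=A\Xi+\Xi A^{\rT}-\frac1N
 \begin{bmatrix}0&\bE(q^{\rT}\nabla R)\\ \bE(q^{\rT}\nabla R)&2\Re\bE(p^{\rT}\nabla R)\end{bmatrix}.
$$
By (\ref{PQ}) and (\ref{y}),
$$
 \bE(q^{\rT}\nabla R)=\bE P+N\wh\sigma k'(\wh\sigma)\xi_{11},
 \qquad
 \Re\bE(p^{\rT}\nabla R)=y+\frac{\wh\sigma_{12}}{\wh\sigma}\bE(q^{\rT}\nabla R).
$$
The terms containing $\Xi$ add up to
$$
 \cJ_t(\Xi):=A\Xi+\Xi A^{\rT}-k'(\wh\sigma)\xi_{11}\begin{bmatrix}0&\wh\sigma\\ \wh\sigma&2\wh\sigma_{12}\end{bmatrix},
$$
which is the Jacobian of (\ref{ODE}) at $\wh\Sigma_t$. We eliminate $y$ by (\ref{Rdot}) and absorb the resulting time derivative into $\widetilde\Xi:=\Xi+\diag(0,2\bE R/N)$. This gives
$$
 \Big\|\frac{\rd}{\rd t}\widetilde\Xi-\cJ_t(\widetilde\Xi)\Big\|\leqslant\frac cN\,\bE(|R|+|P|+|Q|).
$$
By Lemma~\ref{lem:ODE}, $\re^{t\cJ_\infty}$ decays exponentially and $\int_0^\infty\|\cJ_t-\cJ_\infty\|\rd t\leqslant c$. Gronwall's lemma thus bounds the transition operator of $\cJ_t$ over $[s,t]$ by $c\re^{-(t-s)/c}$. Variation of constants, together with (\ref{Fbound}), completes the proof of (\ref{main}). The assertion on invariant states follows by letting $t\to\infty$.
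\end{proof}

\section{Application to the quantum Duffing oscillator}\label{sec:Duff}

The $N$-component Duffing oscillator, or damped quantum $O(N)$ model, has
\begin{equation}\label{Duff}
 V=k_0|q|^2/2+f|q|^4,\qquad f>0,\qquad \kappa=4(N+2)f,\qquad\eps=2/N .
\end{equation}
For $N=1$ and $k_0=\omega_0^2$, this is the example of \cite{VP}, and (\ref{root}) is the quadratic equation derived there. By Theorem~\ref{th:steady}, if $k_0\geqslant0$, or more generally $\zeta\geqslant0$, then every regular invariant state satisfies
\begin{equation}\label{2N}
 \wh\sigma\leqslant\sigma_{11}\leqslant\Big(1+\frac2N\Big)\wh\sigma
\end{equation}
for all values of the anharmonicity.

Now let $\kappa$, $k_0$, $M\succ0$ and $\wh S_0\succ0$ be fixed, and let $\rho_0=\wh\rho_0$. Since $N\eps=2$, Theorem~\ref{th:time} bounds the relative entropy of the \emph{whole} network independently of $N$ and $t$. The state $\rho_t$ is permutation invariant by the uniqueness in Lemma~\ref{lem:reg}. Subadditivity of the entropy over $\lfloor N/m\rfloor$ disjoint blocks of $m$ oscillators, and Pinsker's inequality, therefore give
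$$
 \sup_{t\geqslant0}\big\|\rho_t^{(m)}-\wh\rho_t^{(m)}\big\|_1\leqslant c\sqrt{m/N}
$$
for the reduced states of any $m$ oscillators. The linearization is thus asymptotically exact, uniformly in time, for every measurement on $o(N)$ oscillators. The same holds throughout class (C). For the networks (\ref{graph}) with fixed $\kappa$, the relative entropy per oscillator is at most $c/z$, whatever the size of the graph.

\begin{proposition}\label{prop:sharp}
For every $N\geqslant1$, the supremum of $\sigma_{11}/\wh\sigma$ over the regular invariant states of the oscillators (\ref{Duff}) with $M\succ0$ and $\zeta\geqslant0$ equals $1+2/N$. Under the stronger restriction $k_0\geqslant0$, it is at least
\begin{equation}\label{Gamma}
 \frac{2\sqrt{N+2}}N\,\frac{\Gamma((N+2)/4)}{\Gamma(N/4)}=1+\frac1{2N}+O(N^{-2}).
\end{equation}
\end{proposition}

The proof, in Appendix~\ref{app:sharp}, reduces the problem to classical Gibbs integrals. For $N=1$, the value (\ref{Gamma}), approximately $1.17$, is the familiar classical one \cite{RS}. The upper bound in (\ref{2N}) is approached in deep double wells, where the inaccuracy of the classical Gaussian closure is also known; see, for example, \cite{LL}.

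The assumption that the oscillators are identical cannot simply be dropped. Appendix~\ref{app:two} gives a network of two groups of oscillators, with positive stiffnesses, nondegenerate noise and a central quartic interaction, for which the analogue of (\ref{main}) is false.

\section{Conclusion}\label{sec:conc}

For isotropic networks of identical damped oscillators, we have shown that Gaussian linearization has a controlled error at every strength of the nonlinearity. For quartic potentials, the steady-state error has a definite sign and, for nonnegative harmonic stiffness, a relative size bounded by the geometry of the interaction alone. With nondegenerate noise, the Gaussian state approximates the actual state in relative entropy uniformly in time.

Several questions remain open. We have not determined the best constant in (\ref{2N}) under the restriction $k_0\geqslant0$; for one oscillator, it lies between $1.17$ and $3$. The entropy bounds do not cover singular $M$, and we have not shown that their constants can be chosen independently of the coupling. Linearizations with nonzero mean, and sufficient conditions for networks of non-identical oscillators, are not treated.

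\appendix
\section*{Appendices}
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

Constants in this appendix may depend on $N$ and $V$. Let $V_{2d}$ be the leading homogeneous part of $V$, with $d=2$ in class (Q). Assign weight $1$ to each $q_j$ and weight $d$ to each $p_j$. The principal symbol $h_0:=|p|^2/2+V_{2d}$ of $H$ has weight $2d$ and is positive away from the origin.

We use the following standard properties of such globally elliptic operators \cite{NR}. The operator $H$ is essentially self-adjoint on the Schwartz space and has compact resolvent. If $\Lambda:=H+{\rm const}\geqslant1$, the norms $\|\Lambda^su\|$ define the Schwartz topology. For a polynomial $Y(q,p)$ of weight at most $w$, the operator $\Lambda^sY\Lambda^{-s-w/(2d)}$ is bounded for every real $s$. The topology of Schwartz kernels is accordingly defined by the norms $\|\Lambda^s\rho\Lambda^s\|_1$. Its bounded sets are relatively compact, and $\cL$ is continuous in it.

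Let $r=2s+1$ be an odd positive integer. The Weyl symbol of $\Lambda^r$ is $h_0^r$ up to terms of lower weight. The second-order part of (\ref{OU}) lowers the weight, and $\sum_jx_j^{\rT}\partial_{x_j}h_0=2h_0+(2d-2)V_{2d}$. Hence, as quadratic forms,
\begin{equation}\label{Lyap}
 \cL^\dagger(\Lambda^r)=-r\phi\,\Lambda^s\big(\Lambda+(d-1)V_{2d}\big)\Lambda^s+Y_r\leqslant-\frac{r\phi}2\Lambda^r+a_r
\end{equation}
for some constant $a_r$, because the symmetric polynomial $Y_r$ has weight less than $2dr$.

Let $\Pi_n$ project onto the first $n$ eigenvectors of $H$. For operators $\rho$ on its range, define
$$
 \cL_n\rho:=\Pi_n(\cL\rho)\Pi_n+\Tr\big((I-\Pi_n)\cL\rho\big)\,\Pi_1 .
$$
This is a finite-dimensional Lindblad generator, in which jumps out of the range of $\Pi_n$ are redirected to the ground state. The redirection can only decrease the mean of $\Lambda^r$, so that $\Tr(\Lambda^r\cL_n\rho)\leqslant\Tr(\Lambda^r\cL\rho)$ for states $\rho$ on this range.

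By (\ref{Lyap}), the solutions of $\dot\rho=\cL_n\rho$ which start at $\Pi_n\rho_0\Pi_n+\Tr((I-\Pi_n)\rho_0)\Pi_1$ are bounded in the Schwartz topology uniformly in $n$ and $t\geqslant0$. So are their time derivatives. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly in time. Since $\cL_n-\cL\to0$ uniformly on bounded sets, the limit is a solution of (\ref{master}). It is smooth by continuity of $\cL$, and is bounded for $t\geqslant0$. Any limit point of its time averages is a regular invariant state.

Finally, the Hamiltonian part of $\cL$ is antisymmetric in the Hilbert--Schmidt inner product. Integration by parts in (\ref{OU}) shows that the difference $X$ of two regular solutions satisfies $\frac{\rd}{\rd t}\|X\|_2^2\leqslant N\phi\|X\|_2^2$, which proves uniqueness. \hfill$\square$

\section{Proof of Lemma~\ref{lem:ODE}}\label{app:ODE}

We omit the hats in this appendix. The equilibrium conditions for (\ref{ODE}) are equivalent to (\ref{m1})--(\ref{m3}) with $v=k(\sigma)\sigma$, and elimination of $\sigma_{12}$, $\sigma_{22}$ gives (\ref{root}). The matrix $A$ is Hurwitz if and only if $k(\sigma)+\phi^2/4>0$. On the half-line where both factors in (\ref{root}) are positive, their product increases from $0$ to $\infty$. This proves the first assertion, and $\Sigma_\infty\succ0$ follows from $C\succ0$.

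On positive definite matrices, define
$$
 \Psi(\Sigma):=\Tr(\Sigma_\infty^{-1}\Sigma)-\ln\det(\Sigma_\infty^{-1}\Sigma)-2
 +\frac{\sigma_\infty}{\det\Sigma_\infty}\int_{\sigma_\infty}^{\sigma}\big(k(s)-k(\sigma_\infty)\big)\rd s .
$$
This function has compact sublevel sets, on each of which it is comparable to $\|\Sigma-\Sigma_\infty\|^2$. Put $G:=\Sigma_\infty^{-1}-\Sigma^{-1}$ and $\widetilde k:=k(\sigma)-k(\sigma_\infty)$. By the Lyapunov equation for $\Sigma_\infty$, the derivative of the first two terms along (\ref{ODE}) is
$$
 -\Tr(CG\Sigma G)-\frac{2\widetilde k}{\det\Sigma_\infty}\big(\sigma_\infty\sigma_{12}-(\Sigma_\infty)_{12}\,\sigma\big).
$$
The derivative of the integral term is $\sigma_\infty\widetilde k(2\sigma_{12}-\phi\sigma+c_{11})/\det\Sigma_\infty$. Since $2(\Sigma_\infty)_{12}=\phi\sigma_\infty-c_{11}$, their sum is
\begin{equation}\label{Psidot}
 \dot\Psi=-\Tr(CG\Sigma G)-\frac{c_{11}}{\det\Sigma_\infty}\,\widetilde k\,(\sigma-\sigma_\infty).
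\end{equation}
The last term is nonpositive because $k$ is increasing. Hence, the sublevel sets are invariant, and $\dot\Psi\leqslant-\Psi/c$ on the set $\{\Psi\leqslant\Psi(\Sigma_0)+1\}$. Over time $t$, the distance to $\Sigma_\infty$ of any solution starting in this set is thus multiplied by at most $c\re^{-t/c}$. Differentiation with respect to the initial condition at $\Sigma_\infty$ gives the same bound for $\re^{t\cJ_\infty}$.

In class (Q), equation (\ref{ODE}) does not involve $N$. In class (C), the coefficients of $k$ and the simple root $\sigma_\infty$ depend continuously on $1/N$, regarded as a parameter in $[0,1]$. The constants are therefore uniform in $N$ by compactness. \hfill$\square$

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Fix $N$, $k_0$, $\phi$ and $\tau>0$, and put $a:=k_0+\phi^2/4$. For a small parameter $\hbar>0$, take
$$
 f:=\hbar,\qquad C:=\diag(\hbar\phi/\tau,\ 2\phi\tau/\hbar).
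$$
Then $M\succ0$. As $\hbar\to0$, we have $\sigma_*\to0$ and $\hbar b\to\tau$, so that $\zeta>0$ eventually. By (\ref{root}), $\hbar\wh\sigma$ tends to the positive root $s$ of
\begin{equation}\label{s}
 \big(a+4(N+2)s\big)s=\tau .
\end{equation}

Choose a regular invariant state for each $\hbar$, and rescale $q$, $p$ by the factor $\sqrt\hbar$, so that their commutator becomes $i\hbar$. The rescaled second moments are bounded by Theorem~\ref{th:steady}, and the rescaled fourth moment of $q$ is bounded because $\bE R\leqslant0$. Along a subsequence, the Wigner functions therefore converge as distributions to a probability measure, and the position distributions converge weakly to its marginal \cite{LP}. The second moments of $q$ converge as well, by uniform integrability.

On a smooth compactly supported symbol, the rescaled adjoint of $\cL$ differs from the generator of the classical diffusion
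$$
 \rd q=(p-\phi q/2)\rd t,\qquad
 \rd p=-\big(k_0q+4|q|^2q+\phi p/2\big)\rd t+\sqrt{2\phi\tau}\,\rd w
$$
by $\hbar^2$ times a fixed test function. The limit measure thus annihilates this generator, and is invariant by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}. In the variables $q$ and $p-\phi q/2$, the diffusion is a Langevin equation with friction $\phi$ and temperature $\tau$. Its invariant measure is unique \cite{MSH}, and its position density is proportional to
$$
 \exp\big(-(a|q|^2/2+|q|^4)/\tau\big).
$$
Consequently, $\sigma_{11}/\wh\sigma\to m_2/(Ns)$, where $m_2$ is the mean of $|q|^2$ for this density.

If $a<0$ and $\tau\to0$, then $m_2\to|a|/4$ and $s\to|a|/(4(N+2))$. The ratio tends to $1+2/N$, which matches the upper bound (\ref{2N}). If $k_0\geqslant0$ and $\tau\to\infty$, then $m_2\sim\sqrt\tau\,\Gamma((N+2)/4)/\Gamma(N/4)$ and $s\sim\sqrt{\tau/(4(N+2))}$, which gives (\ref{Gamma}). \hfill$\square$

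\section{A counterexample with two groups of oscillators}\label{app:two}

Divide the oscillators into two groups of size $N/2$, each with its own $k_0$ and $M$, and let them interact through $\kappa|q|^4/(2N)$. The argument of Section~\ref{sec:lin} shows that the linearization consists of two equations of the form (\ref{ODE}). The effective stiffness $k$ of each group is its own $k_0$ plus $\kappa(\wh\sigma_{\rm I}+\wh\sigma_{\rm II})+O(1/N)$.

Consider the limiting equations as $N\to\infty$. At an equilibrium, a perturbation $\re^{st}$ of the stiffness of a group changes its position variance by $-\chi(s)\re^{st}$ to first order, where, by (\ref{ODE}),
$$
 \chi(s)=\frac{2\big((s+2\phi)\wh\sigma-c_{11}\big)}{(s+\phi)\big((s+\phi)^2+4k\big)} .
$$
Every root of $1+\kappa(\chi_{\rm I}(s)+\chi_{\rm II}(s))=0$ is therefore an eigenvalue of the Jacobian. Choose the parameters
\begin{align*}
 {\rm I}:&\quad\phi=1,&C&=\diag(3,7/2),&k_0&=4-4\kappa,\\
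 {\rm II}:&\quad\phi=\eta,&C&=\eta\diag(2,1/2),&k_0&=1/4-4\kappa,
\end{align*}
with $0<\kappa<1/16$ and $\eta>0$. Both noises are nondegenerate and both stiffnesses are positive. By (\ref{root}), there is an admissible equilibrium with $\wh\sigma_{\rm I}=\wh\sigma_{\rm II}=2$, at which
$$
 \chi_{\rm I}(s)=\frac{2(2s+1)}{(s+1)((s+1)^2+16)},\qquad
 \chi_{\rm II}(s)=\frac4{(s+\eta)^2+1},\qquad
 \chi_{\rm I}(i)=\frac{5+i}{26}.
$$
For $\eta=0$, the eigenvalue equation becomes $s^2=-1-4\kappa/(1+\kappa\chi_{\rm I}(s))$. Its simple root near $i$ has $\Re s=\kappa^2/13+O(\kappa^3)$. For a small $\kappa$, and then a sufficiently small $\eta>0$, the equilibrium is thus linearly unstable.

Suppose (\ref{main}) held for this network, with $\eps=2/N$ and with the second moments averaged over each group. Start the network in a zero-mean Gaussian product state, with an arbitrary positive definite quantum covariance matrix for each group. Apply the bound twice: to the linearization starting from this state, for which $\cE_0=0$, and to the linearization starting from the above equilibrium, for which $\cE_0=O(N)$. Letting $N\to\infty$ and then $t\to\infty$, we would conclude that an open set of initial conditions of the limiting equations is attracted to the equilibrium. By the centre-stable manifold theorem, the set attracted to a linearly unstable equilibrium has measure zero, a contradiction.

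\end{document}
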